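\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Bb}{\mathcal{B}}
\newcommand{\Hh}{\mathcal{H}}
\newcommand{\Kk}{\mathcal{K}}
\newcommand{\Oo}{\mathcal{O}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\T}{^{\mathrm{T}}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\sol}{\beta^\star}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\diverg}{div}

\title{An Elementary Proof of the Degrees of Freedom Formula\\ for the Group Lasso}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
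\maketitle

\begin{abstract}
This note concerns the group Lasso with a design of full column rank.
Vaiter, Deledalle, Peyr\'e, Fadili and Dossal computed the differential of its solution outside an explicit transition space, showed that this space is Lebesgue negligible, and deduced an unbiased estimate of the degrees of freedom.
We derive all of these statements from one monotonicity inequality.
The key observation is that each piece of the transition space meets every line of a suitable direction in at most two points, given by a quadratic equation.
The proof uses no implicit function theorem, manifolds, Hausdorff dimension, semialgebraic geometry or weak derivatives.
\end{abstract}

\section{Introduction}

We observe $y=X\beta_0+\varepsilon\in\RR^Q$, where $\beta_0\in\RR^N$ is unknown and $\varepsilon$ is a noise vector.
The design $X$ is a fixed $Q\times N$ matrix of rank $N$, on which nothing else is assumed.

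\subsection{Group Lasso}

Fix a partition $\Bb$ of $\{1,\dots,N\}$ into nonempty blocks, and a parameter $\lambda>0$.
The group Lasso \citep{bakin,yuanlin} estimates $\beta_0$ by the solution $\sol(y)$ of
\begin{equation}\label{eq:gl}
  \min_{\beta\in\RR^N}\ \frac12\norm{y-X\beta}^2+\lambda\sum_{b\in\Bb}\norm{\beta_b},
\end{equation}
where $\beta_b=(\beta_i)_{i\in b}$ and all norms are Euclidean.
Singleton blocks give the Lasso.

\subsection{Degrees of Freedom}

Write $\hat\mu(y)=X\sol(y)$ for the fit.
When $\varepsilon\sim\mathcal N(0,\sigma^2\Id_Q)$, its degrees of freedom (DOF) in the sense of \citet{efron} are
\[
  df=\sigma^{-2}\sum_{i=1}^Q\cov\bigl(y_i,\hat\mu_i(y)\bigr).
\]
A statistic with expectation $df$ yields an unbiased estimate of the prediction risk, and so a criterion for choosing $\lambda$.
The identity of \citet{stein} suggests the divergence of $\hat\mu$.
The task is to compute this divergence and to control the set of observations where the computation fails.

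\subsection{Previous Works}

For the Lasso, the DOF were obtained by \citet{zou} in the full rank case, and by \citet{tibtaylor} and \citet{dossal} for any design.
For the group Lasso, \citet{yuanlin} and \citet{kato} work under orthogonality assumptions, and \citet{solo} give a heuristic derivation.

The results reproved here are those of \citet{source}.
Their proof builds a candidate solution with the implicit function theorem and then checks that it is optimal.
It treats each piece of the transition space by lifting it to a larger space, showing by a rank computation that the lift is a manifold of dimension $Q-1$, and bounding the Hausdorff dimension of a projection.
The same authors later covered arbitrary designs using semialgebraic geometry \citep{general}, and partly smooth penalties using o-minimal geometry \citep{partly}.
Negligibility in the full rank case can also be drawn from the generic nondegeneracy theorem of \citet{dl}, which rests on a result of Larman in geometric measure theory.

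The argument closest to ours is in \citet[Appendix~C]{bzconvex}.
They show that the optimality conditions of the group Lasso are almost surely strict by considering, as we do, the estimator restricted to a fixed set of blocks.
Their design is random, so the conclusion does not apply to a prescribed $X$.
For other exceptional sets, related to zero patterns, \citet[Theorem~2]{jab} combine implicit functions with Fubini's theorem, and \citet[Theorem~1]{ebc} exhibit a Lipschitz graph.

The remaining ingredients are also known.
Lemma~\ref{lem:mono} is the classical monotonicity argument for proximal maps \citep{moreau}.
Using continuity of the solution to freeze its support is familiar for the Lasso \citep{zou,bzlasso}.
Lipschitz continuity is used to justify Stein's identity by \citet{mw} and \citet{general}, and the proof of that identity by shifting the Gaussian density is standard.

\subsection{Contributions}

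We give a shorter and more elementary proof of both theorems of \citet{source}, with the same transition space and no added hypothesis.
The main simplification concerns the transition space.
Moving $y$ orthogonally to the columns of a set of blocks does not change the group Lasso solution restricted to those blocks.
Its residual is therefore \emph{affine} along such a line, and the whole dimension argument is replaced by counting the roots of a quadratic.
A second simplification is that we differentiate the solution itself, by a first-order Taylor expansion, so that no candidate has to be built and verified.

The statements are in Section~\ref{sec:results} and the proofs in Section~\ref{sec:proofs}.
Beyond calculus and linear algebra, we use only Fubini's theorem and dominated convergence.
The optimality conditions and Stein's identity are proved along the way.

\subsection{Notations}

The $\Bb$-support of $\beta$ is the set of blocks $b$ with $\beta_b\neq0$.
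For $I\subset\Bb$, let $I^c=\Bb\setminus I$ and $|I|=\sum_{b\in I}|b|$, and let $X_I$ and $\beta_I$ collect the columns and entries that belong to the blocks of $I$.
The case $I=\emptyset$ is allowed, with $\RR^0=\{0\}$.
The smallest eigenvalue of $X\T X$ is denoted by $\kappa>0$.

On the open set of $\beta\in\RR^{|I|}$ with no zero block, the map $\nu(\beta)=(\beta_c/\norm{\beta_c})_{c\in I}$ is smooth.
Its Jacobian $\partial\nu(\beta)$ is block diagonal, with positive semidefinite blocks
\[
  \frac1{\norm{\beta_c}}\Bigl(\Id-\frac{\beta_c\beta_c\T}{\norm{\beta_c}^2}\Bigr),\qquad c\in I .
\]
This is the operator written $\delta_\beta\circ P_\beta$ in \citet{source}.

\section{Main results}\label{sec:results}

Problem \eqref{eq:gl} has a single solution for each $y$ (see Lemma~\ref{lem:mono}), so $\sol$ and $\hat\mu$ are maps on $\RR^Q$.

\subsection{Local Parameterization}

\begin{defn}\label{def:H}
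For $I\subset\Bb$ and $b\in I^c$, let $\Hh_{I,b}$ be the set of $y\in\RR^Q$ for which some $\beta\in\RR^{|I|}$ with no zero block satisfies
\[
  X_I\T(y-X_I\beta)=\lambda\nu(\beta)
  \qquad\text{and}\qquad
  \norm{X_b\T(y-X_I\beta)}=\lambda .
\]
The \emph{transition space} $\Hh$ is the union of these finitely many sets.
\end{defn}

\begin{thm}[\citealp{source}]\label{thm:local}
Let $y\notin\Hh$ and let $I$ be the $\Bb$-support of $\sol(y)$.
Then $y$ has an open neighborhood $\Oo$ with the following properties.
\begin{enumerate}
\item For every $\bar y\in\Oo$, the $\Bb$-support of $\sol(\bar y)$ is $I$.
\item The map $\sol$ is $\Cc^1$ on $\Oo$, with $\partial\sol_{I^c}(\bar y)=0$ and
\[
  \partial\sol_I(\bar y)=d(\bar y):=
  \bigl(X_I\T X_I+\lambda\,\partial\nu(\sol_I(\bar y))\bigr)^{-1}X_I\T .
\]
\end{enumerate}
\end{thm}

\subsection{Degrees of Freedom}

\begin{thm}[\citealp{source}]\label{thm:dof}
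The set $\Hh$ is closed and has Lebesgue measure zero.
On its complement, $\hat\mu$ is $\Cc^1$ and
\[
  \diverg\hat\mu(y)=\widehat{df}(y):=\tr\bigl(X_I\,d(y)\bigr),
\]
where $I$ is the $\Bb$-support of $\sol(y)$.
If $\varepsilon\sim\mathcal N(0,\sigma^2\Id_Q)$, then $\EE\,\widehat{df}(y)=df$.
\end{thm}

The rank assumption cannot be dropped from this statement.
If two singleton blocks $b$ and $c$ have the same column $x\neq0$, then $\Hh_{\{c\},b}=\{y:|\ip{x}{y}|>\lambda\}$.
The extension in \citet{general} uses a different transition space, and we do not treat it here.

For block soft thresholding the trace is explicit.

\begin{cor}\label{cor:id}
If $X=\Id$, then
$\displaystyle\widehat{df}(y)=\sum_{b:\,\norm{y_b}>\lambda}\Bigl(|b|-\lambda\,\frac{|b|-1}{\norm{y_b}}\Bigr)$.
\end{cor}

\section{Proofs}\label{sec:proofs}

Both theorems rest on inequality \eqref{eq:key} below, which concerns the group Lasso restricted to an arbitrary set of blocks.

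\begin{lem}\label{lem:mono}
Let $I\subset\Bb$.
The function $\frac12\norm{y-X_I\beta}^2+\lambda\sum_{c\in I}\norm{\beta_c}$ has a unique minimizer $\beta^I(y)\in\RR^{|I|}$.
It is the only $\beta$ for which $u=\lambda^{-1}X_I\T(y-X_I\beta)$ satisfies
\begin{equation}\label{eq:kkt}
  u_c=\beta_c/\norm{\beta_c}\ \text{ if }\beta_c\neq0,
  \qquad
  \norm{u_c}\le1\ \text{ if }\beta_c=0
  \qquad(c\in I).
\end{equation}
Moreover, for all $y,y'\in\RR^Q$,
\begin{equation}\label{eq:key}
  \kappa\,\norm{\beta^I(y)-\beta^I(y')}\le\norm{X_I\T(y-y')} .
\end{equation}
In particular, $\sol=\beta^{\Bb}$ is Lipschitz.
\end{lem}

\begin{proof}
The function is continuous and coercive, so it has a minimizer $\beta$.
If $\beta_c\ne0$, its gradient in the block $c$ vanishes, which gives $u_c=\beta_c/\norm{\beta_c}$.
If $\beta_c=0$, replacing this block by $tu_c$ with $t\downarrow0$ changes the value by $t\lambda(\norm{u_c}-\norm{u_c}^2)+O(t^2)$, which gives $\norm{u_c}\le1$.
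So every minimizer satisfies \eqref{eq:kkt}.

Now let $(\beta,u)$ and $(\beta',u')$ satisfy \eqref{eq:kkt} for $y$ and $y'$, and put $\Delta=\beta-\beta'$.
For each $c$ we have $\ip{u_c'}{\beta_c}\le\norm{\beta_c}=\ip{u_c}{\beta_c}$, and likewise with the two pairs exchanged.
Summing gives $\ip{u-u'}{\Delta}\ge0$, so
\[
  \kappa\norm{\Delta}^2
  \le\norm{X_I\Delta}^2+\lambda\ip{u-u'}{\Delta}
  =\ip{X_I\T(y-y')}{\Delta}
  \le\norm{X_I\T(y-y')}\,\norm{\Delta}.
\]
Taking $y=y'$ proves both uniqueness claims, and the general case is then \eqref{eq:key}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:local}}

We obtain (\textbf{1.}) the support from continuity, and (\textbf{2.}) the differential from Taylor's formula.

\medskip\noindent
\textbf{1.} Since $\sol$ is continuous, the set
\[
  \Oo=\bigl\{\bar y:\ \sol_c(\bar y)\ne0\ \text{ for all }c\in I,\quad
  \norm{X_b\T(\bar y-X\sol(\bar y))}\neq\lambda\ \text{ for all }b\in I^c\bigr\}
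\]
is open.
It contains $y$: otherwise, by \eqref{eq:kkt}, the vector $\sol_I(y)$ would show that $y\in\Hh_{I,b}$ for some $b\in I^c$.
By \eqref{eq:kkt} again, a nonzero block $b$ has $\norm{u_b}=1$, so the $\Bb$-support equals $I$ throughout $\Oo$.

\medskip\noindent
\textbf{2.} On $\Oo$ we thus have $\sol_{I^c}=0$ and
\[
  F(\sol_I(\bar y))=X_I\T\bar y,
  \qquad\text{where}\quad F(\beta)=X_I\T X_I\beta+\lambda\nu(\beta).
\]
Fix $\bar y\in\Oo$.
The Jacobian $M=X_I\T X_I+\lambda\,\partial\nu(\sol_I(\bar y))$ of $F$ at $\sol_I(\bar y)$ satisfies $M\succeq\kappa\,\Id$, so it is invertible.
By \eqref{eq:key}, the increment $\Delta=\sol_I(\bar y+h)-\sol_I(\bar y)$ is $O(\norm h)$.
Hence, as $h\to0$,
\[
  X_I\T h=F(\sol_I(\bar y)+\Delta)-F(\sol_I(\bar y))=M\Delta+o(\norm h).
\]
Multiplying by $M^{-1}$ gives $\Delta=d(\bar y)h+o(\norm h)$, that is, $\partial\sol_I(\bar y)=d(\bar y)$.
Finally, $d$ is continuous on $\Oo$ because $\sol$ is. \qed

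\subsection{Proof of Theorem \ref{thm:dof}}

We show (\textbf{1.}) that $\Hh$ is closed, (\textbf{2.}) that it is negligible, and (\textbf{3.}) that the divergence is unbiased.

\medskip\noindent
\textbf{1.} For $I\subset\Bb$ and $b\in I^c$, put
\[
  r^I(y)=y-X_I\beta^I(y),\qquad
  \Kk_{I,b}=\{y:\norm{X_b\T r^I(y)}=\lambda\}.
\]
These sets are closed by \eqref{eq:key}.
A vector $\beta$ as in Definition~\ref{def:H} satisfies \eqref{eq:kkt}, so it equals $\beta^I(y)$, and $\Hh_{I,b}\subset\Kk_{I,b}$.
Conversely, if $y\in\Kk_{I,b}$, then $y\in\Hh_{J,b}$, where $J\subset I$ is the set of nonzero blocks of $\beta^I(y)$.
So $\Hh$ is the finite union of the closed sets $\Kk_{I,b}$.

\medskip\noindent
\textbf{2.} Fix $I$ and $b\in I^c$.
Since $X\T$ is onto, there is $v\in\RR^Q$ with $X_I\T v=0$ and $X_b\T v\ne0$.
For all $y\in\RR^Q$ and $t\in\RR$, inequality \eqref{eq:key} gives $\beta^I(y+tv)=\beta^I(y)$.
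Therefore
\[
  y+tv\in\Kk_{I,b}
  \quad\Longleftrightarrow\quad
  \norm{X_b\T r^I(y)+t\,X_b\T v}^2=\lambda^2 .
\]
This is a quadratic equation in $t$ with leading coefficient $\norm{X_b\T v}^2>0$.
Every line parallel to $v$ thus meets the closed set $\Kk_{I,b}$ in at most two points.
By Fubini's theorem $\Kk_{I,b}$ has measure zero, and so does $\Hh$.

\medskip\noindent
\textbf{3.} Outside $\Hh$, Theorem~\ref{thm:local} shows that $\hat\mu=X\sol$ is $\Cc^1$ with Jacobian $X_Id(y)$, which gives the divergence formula.
What remains is Stein's identity for the Lipschitz function $f=\hat\mu_i$.
Let $e_i$ be the $i$-th basis vector and $t\neq0$.
Translating the Gaussian density gives
\[
  \EE\,\frac{f(y+te_i)-f(y)}{t}
  =\EE\Bigl[f(y)\,\frac{e^{(2t\varepsilon_i-t^2)/(2\sigma^2)}-1}{t}\Bigr].
\]
Let $t\to0$.
The quotient on the left is bounded by the Lipschitz constant of $f$, and it tends to $\partial_if(y)$ when $y\notin\Hh$, hence almost surely.
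The integrand on the right tends to $f(y)\varepsilon_i/\sigma^2$.
For $|t|\le1$, the mean value theorem bounds it by $\sigma^{-2}|f(y)|(1+|\varepsilon_i|)e^{|\varepsilon_i|/\sigma^2}$, which is integrable since $f$ grows at most linearly.
Dominated convergence gives
\[
  \EE\,\partial_i\hat\mu_i(y)=\sigma^{-2}\,\EE\bigl[\varepsilon_i\,\hat\mu_i(y)\bigr]
  =\sigma^{-2}\cov\bigl(y_i,\hat\mu_i(y)\bigr),
\]
and summing over $i$ yields $\EE\,\widehat{df}(y)=df$. \qed

\subsection{Proof of Corollary \ref{cor:id}}

With $X=\Id$ we have $y_b=\sol_b+\lambda u_b$.
By \eqref{eq:kkt}, $\norm{y_b}\le\lambda$ if $\sol_b=0$, and $\norm{y_b}=\norm{\sol_b}+\lambda$ otherwise.
Hence $I=\{b:\norm{y_b}>\lambda\}$.
For $b\in I$, the block $b$ of $(\Id+\lambda\,\partial\nu(\sol_I))^{-1}$ has eigenvalue $1$ along $\sol_b$, and eigenvalue $(1+\lambda/\norm{\sol_b})^{-1}=1-\lambda/\norm{y_b}$ on the orthogonal complement, which has dimension $|b|-1$.
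Adding these eigenvalues gives the formula. \qed

\end{document}
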